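\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}

\title{The Query Complexity of Inside--Out Sampling\\ for Bayesian Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inside--out particle filters learn design policies by sampling trajectories of $T$ experiments from a Feynman--Kac distribution with tempering parameter $\eta$. With the numbers of particles held fixed, their cost is at most quadratic in $T$. This paper determines the optimal cost when the accuracy is held fixed instead. We consider $0<\eta<1$, additive Gaussian noise, a parameter in $[0,1]^d$, a drift with $s$ bounded derivatives in the parameter, and an arbitrary black-box policy. The worst-case number of drift and policy evaluations needed to draw one trajectory, within a sufficiently small constant error in total variation, is $T^{1+\frac d2\max\{\eta,1/s\}}$ up to logarithmic factors. The lower bound covers all randomized algorithms, so quadratic cost is unattainable when $d\max\{\eta,1/s\}>2$. The upper bound is attained by a rejection sampler that needs neither an outer particle filter nor backward sampling.
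\end{abstract}

\section{Introduction}

In amortized Bayesian experimental design (BED), a policy is trained on simulated experiments and later used to choose designs in real time \citep{foster2021}. \citet{iqbal2024a} train the policy on trajectories drawn from a Feynman--Kac distribution $\Gamma_T$, which favors informative sequences of $T$ experiments to a degree set by a parameter $\eta$. The Inside--Out Nested Particle Filter \citep[IO--NPF,][]{iqbal2024b} approximates $\Gamma_T$ with $N$ trajectories, each carrying $M$ parameter particles. Its forward pass costs $\mathcal O(NMT)$, and backward sampling makes the cost quadratic in $T$.

These operation counts treat $N$ and $M$ as constants, whereas the consistency result for the IO--NPF lets $M\to\infty$ at a fixed horizon. This leaves open what an accurate draw from $\Gamma_T$ costs as $T$ grows, and how much a different algorithm could save. We answer both questions for the worst case over smooth Gaussian models. Cost is measured in model evaluations, as in the empirical comparison of \citet{phillips2026}. For $0<\eta<1$, a parameter in $[0,1]^d$ and a drift with $s$ bounded derivatives in the parameter, we make three contributions.
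\begin{enumerate}
\item We prove that every algorithm with a sufficiently small constant error in total variation needs $T^{1+d/(2s)}$ drift evaluations, up to logarithmic factors. This holds even for fixed designs and conditionally independent outcomes. The exponent does not vary with $\eta$, although $2T$ evaluations suffice at $\eta=0$.
\item We prove that order $T^{1+\eta d/2}$ evaluations of a black-box policy are needed. This holds even in linear regression, where exact inner filtering is possible.
\item We give a rejection sampler that matches the larger of these two bounds up to logarithmic factors. A variant of it draws exact, independent samples from the inside--out target with $M$ static inner particles, at an expected cost of $\mathcal O(MT)$ per sample.
\end{enumerate}

We know of no earlier bounds on the query complexity of $\Gamma_T$. \citet{zhu2026} and \citet{golowich2026} prove lower bounds for sampling sequences with the help of approximate reward models. Those bounds do not cover our problem, where the potentials are dictated by a smooth, low-dimensional statistical model. Powers above one of an intractable marginal are treated by \citet{doucet2002} and in \citet{powering2026}, whereas $\Gamma_T$ involves a power below one.

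Our sampler adapts to fractional powers the coverage method of \citet{karp1989} for unions of sets, which \citet{bringmann2024} proved optimal for volume estimation. It also uses early rejection \citep{solonen2012}. Our first lower bound embeds the random energy model of \citet{derrida1981} in the drift, using the bump functions of information-based complexity \citep{novak1988}. Its new ingredient is an inequality for the number of extreme likelihood values, which every cheap algorithm satisfies and $\Gamma_T$ violates. The second lower bound is a reduction from unstructured search.

\section{Problem Setup}

A trajectory $z=(x_{0:T},\xi_{0:T-1})$ consists of outcomes $x_t$ and designs $\xi_t$, and $z_{0:t}=(x_{0:t},\xi_{0:t-1})$ is its history at time $t$. The parameter $\theta$ has prior $\mu$, the initial state is $x_0=0$, and
\[
\xi_{t-1}\sim\pi(\cdot\mid z_{0:t-1}),\qquad x_t=m(x_{t-1},\xi_{t-1},\theta)+\omega_t .
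\]
The policy $\pi$ is any Markov kernel, the drift $m$ is measurable, and the $\omega_t$ are i.i.d.\ with a positive density $f$. This is the static-noise setting of \citet{iqbal2024b}. For any drift function $u(x,\xi)$, write
\[
L_u(z)=\prod_{t=1}^T f\bigl(x_t-u(x_{t-1},\xi_{t-1})\bigr),
\qquad L_\theta=L_{m(\cdot,\cdot,\theta)},\qquad
\bar L=\int L_\theta\,\mu(\dd\theta).
\]

The inside--out potential at time $t$ is the predictive density of $x_t$ raised to the power $-\eta$, so the product of the potentials is $\bar L^{-\eta}$. We take $0<\eta<1$, since for $\eta\ge1$ and Gaussian noise the target cannot be normalized. Put $\alpha=1-\eta$, assume that $c_\alpha=\int f^\alpha<\infty$, and define
\[
\Lambda(\dd z)=c_\alpha^{-T}\prod_{t=1}^T\pi(\dd\xi_{t-1}\mid z_{0:t-1})\,\dd x_t .
\]
The target is then
\begin{equation}\label{eq:target}
\Gamma_T(\dd z)=\frac1Z\,\bar L(z)^\alpha\,\Lambda(\dd z),\qquad Z=\int\bar L^\alpha\,\dd\Lambda .
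\end{equation}
Up to the factor $c_\alpha^T$, the constant $Z$ is the objective that inside--out methods maximize over policies.

For every $u$, the measure $P_u=L_u^\alpha\Lambda$ is a probability measure. It is the law of a trajectory simulated with drift $u$ and noise density $f^\alpha/c_\alpha$. In particular, Jensen's inequality gives $Z\ge1$.

\subsection{The Query Model}

Fix integers $d,s\ge1$. The dimensions of the outcomes and designs are unrestricted.

\begin{assumption}\label{ass:class}
The noise is standard Gaussian and $\mu$ is supported in $[0,1]^d$. For every $(x,\xi)$, the map $\theta\mapsto m(x,\xi,\theta)$ is $C^s$ on $[0,1]^d$, and its partial derivatives of orders $1,\dots,s$ have Euclidean norm at most one.
\end{assumption}

An algorithm knows everything except $m$ and $\pi$. A \emph{query} returns either $m(x,\xi,\theta)$ at a chosen point or a draw from $\pi(\cdot\mid z_{0:t})$ at a chosen history. One drift query is enough to evaluate a transition density or to simulate a transition. Queries may be randomized and adaptive, and all other computation is free.

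An algorithm is \emph{$\varepsilon$-accurate} on a family of instances if the law of its output is within total variation distance $\varepsilon$ of $\Gamma_T$ on each of them. Here $\TV(P,P')=\sup_A|P(A)-P'(A)|$. Let $\mathrm{Cost}_T(\varepsilon)$ be the infimum, over algorithms that are $\varepsilon$-accurate under Assumption~\ref{ass:class}, of the worst-case expected number of queries.

\section{The Cost of Sampling the Inside--Out Target}

\begin{theorem}[Query complexity]\label{thm:main}
Let $0<\eta<1$ and $0<\varepsilon\le\varepsilon_0:=(1-\eta)\eta^5/1100$, and put $\gamma=\frac d2\max\{\eta,1/s\}$. There are constants $c,C>0$, depending only on $d,s,\eta,\varepsilon$, such that for all large $T$,
\[
c\,T^{1+\gamma}(\log T)^{-2-d/s}\;\le\;\mathrm{Cost}_T(\varepsilon)\;\le\;C\,T^{1+\gamma}(\log T)^{\gamma}.
\]
If $\eta\ge1/s$, this holds for every $\varepsilon\in(0,1)$.
\end{theorem}

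The theorem follows from Propositions~\ref{prop:upper}, \ref{prop:smooth} and~\ref{prop:search} below.

\subsection{Early Rejection}

Consider $K$ drift functions $u_1,\dots,u_K$, which we call atoms, with weights $w_k\ge0$ that sum to one. Write $L_k=L_{u_k}$ and $\hat L=\sum_kw_kL_k$, and partition the atoms into $Q$ blocks. Algorithm~\ref{alg:er} simulates a trajectory from one atom and accepts it with the posterior probability of that atom raised to the power $\eta$. It accumulates $\hat L$ block by block and abandons the trial once rejection is certain.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{One trial of the early rejection sampler. Trials are repeated until one accepts.}\label{alg:er}
Draw an atom $k$ with probability proportional to $w_k^\alpha$.\;
Put the block of $k$ first and the other blocks in uniformly random order.\;
Simulate $z\sim P_{u_k}$, draw $U\sim\mathrm{Uniform}(0,1)$, and set $B\gets0$.\;
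\For{$j\gets1$ \KwTo $Q$}{
  Add to $B$ the sum of $w_iL_i(z)$ over the atoms $i$ of the $j$th block.\;
  \lIf{$U>(w_kL_k(z)/B)^\eta$}{reject and stop.}
}
Accept $z$.\;
\end{algorithm}

\begin{proposition}[Early rejection]\label{prop:er}
For any positive noise density with $c_\alpha<\infty$, the accepted trajectory has law $\hat\Gamma\propto\hat L^\alpha\Lambda$. The expected number of trials is at most $K^\eta$. The expected number of block evaluations, summed over all trials, is at most $K^\eta+Q/\alpha$.
\end{proposition}

Evaluating every block in every trial would give the bound $K^\eta Q$. Early rejection turns this product into a sum, which is why a maximum appears in Theorem~\ref{thm:main}.

The sampler also applies without smoothness. Let $\hat L_M=M^{-1}\sum_{i=1}^ML_{\theta_i}$ with $\theta_i$ i.i.d.\ from $\mu$, and let $\Gamma_T^{(M)}=\E[\hat L_M^\alpha]\Lambda/Z_M$, where $Z_M$ normalizes. This is the marginal target of an inside--out filter whose inner particles accumulate weights and are never resampled or jittered.

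\begin{corollary}\label{cor:static}
In the setting of Proposition~\ref{prop:er}, let each trial use $M$ fresh prior draws as singleton blocks of weight $1/M$. The output has law exactly $\Gamma_T^{(M)}$, and the expected number of queries is at most $T(3M^\eta+M/\alpha)$. If $Z<\infty$, then $\TV(\Gamma_T^{(M)},\Gamma_T)\le1-Z_M/Z\to0$ as $M\to\infty$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:er}. Under Assumption~\ref{ass:class}, we instead take about $T^{d/2}$ atoms on a grid and group them into about $T^{d/(2s)}$ blocks. Polynomial interpolation evaluates a whole block with $\mathcal O(T)$ queries. This gives the next result, proved in Appendix~\ref{app:upper}.

\begin{proposition}[Upper bound]\label{prop:upper}
For every $\varepsilon\in(0,1)$ and all large $T$, $\mathrm{Cost}_T(\varepsilon)\le C\,T(T\log T)^\gamma$.
\end{proposition}

\subsection{Lower Bounds}

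\begin{proposition}[Lower bound from smoothness]\label{prop:smooth}
For $\varepsilon\le\varepsilon_0$ and all large $T$,
\[
\mathrm{Cost}_T(\varepsilon)\ge c\,T^{1+d/(2s)}(\log T)^{-2-d/s}.
\]
The bound already holds for instances with scalar outcomes, a known deterministic sequence of designs in $[0,1]^{2s+1}$, a prior density bounded by $2^d$, and a drift $m(\xi,\theta)$ whose partial derivatives in $(\xi,\theta)$ of orders $0,\dots,s$ are bounded by one.
\end{proposition}

The proof is in Appendix~\ref{app:smooth}, and its idea is as follows. The drift hides a Gaussian matrix with $T$ rows and $Q\approx T^{d/(2s)}$ columns, each column being the mean of the outcomes under one hypothesis. We count the columns whose correlation with the output exceeds a threshold. The threshold is set so that the count is nearly $\mathrm{Poisson}(1)$ when the output is independent of the matrix.

An algorithm can raise this count cheaply by reading a few columns and moving its output towards them. If its output looks typical, however, it cannot suppress the columns that it has barely read. Its count is therefore a $\mathrm{Poisson}(1)$ variable plus an independent nonnegative one. The probabilities $p_n$ of any such sum satisfy
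\[
p_0-2p_1+2p_2\ge0 .
\]
Under $\Gamma_T$, strict concavity of $y\mapsto y^\alpha$ makes large likelihood values repel each other, and the left-hand side is negative.

Proposition~\ref{prop:smooth} weakens as $s$ grows. The second bound, proved in Appendix~\ref{app:search}, applies even to a known linear drift.

\begin{proposition}[Lower bound from tempering]\label{prop:search}
Let the designs be $\xi=(\zeta,\tau)\in[0,1]^d\times[0,1]$, let $m=\zeta^\top\theta$, and let the noise be standard Gaussian. Let $\mu$ be uniform on $[0,1]^d$ or standard Gaussian. For $\varepsilon\in(0,1)$ and large $T$, an algorithm that is $\varepsilon$-accurate for all policies makes at least $c\,T^{1+\eta d/2}$ queries in expectation for some policy. The same order is needed to estimate $Z$ within any fixed factor with probability $2/3$.
\end{proposition}

\section{Consequences for Inside--Out Filters}

The query model includes the IO--NPF with any jittering kernel, with or without backward sampling. It also includes IO--SMC$^2$ \citep{iqbal2024a} and conditional SMC chains built on either filter, provided their initialization is counted. A weighted particle system gives a sampler by drawing one trajectory according to the weights.

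Fix $\varepsilon\le\varepsilon_0$. A forward pass of the IO--NPF makes $\mathcal O(NMT)$ queries, so it can be $\varepsilon$-accurate under Assumption~\ref{ass:class} only if $NM\ge T^{\gamma-o(1)}$. No algorithm is accurate at linear cost. Quadratic cost is attainable when $d\max\{\eta,1/s\}<2$ and unattainable when $d\max\{\eta,1/s\}>2$. For example, three parameters and one bounded derivative give the exponent $5/2$ for every $\eta$. Finally, Proposition~\ref{prop:search} with the Gaussian prior applies to the exact variant of IO--SMC$^2$, which \citet{iqbal2024b} use as their ideal baseline.

\section{Outlook and future work}

Theorem~\ref{thm:main} is a worst-case statement, and its hard instances depend on $T$. It counts queries only: for $s\ge2$, the sums within blocks need additional arithmetic. We have not optimized $\varepsilon_0$ or the logarithmic factors.

Proposition~\ref{prop:smooth} concerns sampling in total variation, while policy training needs only the score $\nabla\log Z$ with respect to the policy parameters. We leave open whether $Z$ or its score can be estimated with a smaller exponent when $\eta<1/s$. A method that achieved this would have to do so without drawing accurate samples from $\Gamma_T$.

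\appendix

\section{Details of the Early Rejection Sampler}\label{app:er}

\begin{proof}[Proof of Proposition~\ref{prop:er}]
Let $W=\sum_kw_k^\alpha$, so that $W\le K^\eta$ by concavity. For a set $J$ of blocks, let $B_J(z)$ be the sum of $w_iL_i(z)$ over their atoms. We write $J\ni k$ if $J$ contains the block of $k$.

The running sum is nondecreasing. Hence a trial passes its first $j$ tests exactly when $U\le(w_kL_k/B_J)^\eta$, where $J$ is the set of the first $j$ blocks. This threshold is at most one because $J\ni k$. The probability of passing $j$ tests with a trajectory in a set $A$ is therefore
\begin{equation}\label{eq:pass}
\frac1W\int_A\sum_k(w_kL_k)^\alpha\binom{Q-1}{j-1}^{-1}\sum_{J\ni k,\ |J|=j}\Bigl(\frac{w_kL_k}{B_J}\Bigr)^\eta\dd\Lambda
=\frac Q{jW}\int_A\binom Qj^{-1}\sum_{|J|=j}B_J^\alpha\,\dd\Lambda .
\end{equation}
Here we omitted atoms of weight zero, exchanged the two sums, and used $\alpha+\eta=1$. For $j=Q$, the right-hand side is $W^{-1}\int_A\hat L^\alpha\,\dd\Lambda$, which identifies the accepted law.

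Let $a_j$ be the probability of passing $j$ tests. Then $a_Q\ge1/W$, since $\int\hat L^\alpha\,\dd\Lambda\ge1$. The average of $B_J$ over the sets of size $j$ is $j\hat L/Q$. Applying Jensen's inequality in \eqref{eq:pass} gives
\begin{equation}\label{eq:ratio}
a_j\le\frac Qj\Bigl(\frac jQ\Bigr)^\alpha a_Q=\Bigl(\frac Qj\Bigr)^\eta a_Q .
\end{equation}
The expected number of trials is $1/a_Q\le K^\eta$. By Wald's identity, the expected total number of block evaluations is
\[
\frac1{a_Q}\Bigl(1+\sum_{j=1}^{Q-1}a_j\Bigr)\le K^\eta+Q^\eta\int_0^Qy^{-\eta}\,\dd y=K^\eta+\frac Q\alpha. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:static}]
Here $K=Q=M$, and $W=M^\eta$ does not depend on the prior draws. We can therefore average \eqref{eq:pass}, \eqref{eq:ratio} and $a_Q\ge1/W$ over the draws. This identifies the accepted law as $\Gamma_T^{(M)}$ and gives the same bounds on the numbers of trials and block evaluations. A simulation takes $2T$ queries and a block evaluation takes $T$.

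Jensen's inequality gives $\E[\hat L_M^\alpha]\le\bar L^\alpha$. Thus $Z_M\le Z$ and $\Gamma_T\ge(Z_M/Z)\Gamma_T^{(M)}$, which proves the total variation bound. The strong law of large numbers and Fatou's lemma give $\liminf Z_M\ge Z$.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We first bound the effect of replacing the model by finitely many atoms.

\begin{lemma}\label{lem:stab}
Let the noise be standard Gaussian. Partition the parameter space into $K$ cells with prior masses $w_k$. Suppose that $|m(x,\xi,\theta)-u_k(x,\xi)|\le\sigma/\sqrt T$ for all $(x,\xi)$ and all $\theta$ in cell $k$. If $0<\epsilon\le1$ and $4\sigma^2\le\alpha\epsilon$, then $Z<\infty$ and
\[
\TV(\Gamma_T,\hat\Gamma)\le\epsilon+4K^\eta\exp\Bigl(-\frac{\alpha^2\epsilon^2}{16\sigma^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $\theta$ in cell $k$. Put $e_t=m(x_{t-1},\xi_{t-1},\theta)-u_k(x_{t-1},\xi_{t-1})$ and $\hat\omega_t=x_t-u_k(x_{t-1},\xi_{t-1})$. Under $P_{u_k}$, the residual $\hat\omega_t$ is $\mathcal N(0,I/\alpha)$ given $(z_{0:t-1},\xi_{t-1})$. Moreover,
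\[
D:=\log\frac{L_\theta}{L_k}=\sum_{t=1}^T\Bigl(e_t\cdot\hat\omega_t-\frac{|e_t|^2}2\Bigr),\qquad\sum_t|e_t|^2\le\sigma^2 .
\]
Successive conditioning gives, for $v\ge1$,
\[
\E_{P_{u_k}}e^{\pm vD}\le\exp\Bigl(\frac{v^2\sigma^2}{2\alpha}+\frac{v\sigma^2}2\Bigr)\le e^{v^2\sigma^2/\alpha}.
\]
The variable $(|e^D-1|-\epsilon)_+$ vanishes when $|D|\le\epsilon/2$. Otherwise it is at most $e^{|D|}\le2e^{v(|D|-\epsilon/2)}$. Taking $v=\alpha\epsilon/(4\sigma^2)$ bounds its mean by $4e^{-\alpha\epsilon^2/(16\sigma^2)}$.

Let $\rho_k(z)$ be the prior average of this variable over cell $k$, and put $R=\sum_kw_kL_k\rho_k$. Then $|\bar L-\hat L|\le\epsilon\hat L+R$. Subadditivity of $y\mapsto y^\alpha$ gives $|\bar L^\alpha-\hat L^\alpha|\le\epsilon\hat L^\alpha+R^\alpha$. Together with Jensen's inequality, it also gives
\[
\int R^\alpha\,\dd\Lambda\le\sum_kw_k^\alpha\,\E_{P_{u_k}}[\rho_k^\alpha]\le4K^\eta e^{-\alpha^2\epsilon^2/(16\sigma^2)} .
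\]
The constant $\hat Z=\int\hat L^\alpha\,\dd\Lambda$ lies in $[1,K^\eta]$, so $Z<\infty$. The claim follows from $\TV(\Gamma_T,\hat\Gamma)\le\hat Z^{-1}\int|\bar L^\alpha-\hat L^\alpha|\,\dd\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $r=\lceil(AT\log T)^{1/(2s)}\rceil$, with $A$ a constant to be chosen. Divide $[0,1]^d$ into $Q=r^d$ cubes of side $1/r$, which will index the blocks. Subdivide these into a total of $K=r^{sd}$ cells of side $r^{-s}$.

On each cube, interpolate $m(x,\xi,\cdot)$ at a rescaled copy of a fixed tensor grid of $s^d$ nodes. The interpolation operator reproduces polynomials of total degree below $s$, and its norm in the supremum norm depends only on $d$ and $s$. By Taylor's theorem, its error is $\mathcal O(r^{-s})$. Let $u_k(x,\xi)$ be the value of the interpolant at the center of cell $k$. Since the first derivatives of $m$ are bounded, $|m(x,\xi,\theta)-u_k(x,\xi)|\le C_1r^{-s}$ throughout cell $k$, with $C_1=C_1(d,s)$.

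For large $T$, Lemma~\ref{lem:stab} applies with $\epsilon=\varepsilon/2$ and $\sigma^2=C_1^2/(A\log T)$. The second term of its bound is
\[
\mathcal O\Bigl((AT\log T)^{\eta d/2}\,T^{-A\alpha^2\varepsilon^2/(64C_1^2)}\Bigr),
\]
which tends to zero if $A$ is large enough. Hence Algorithm~\ref{alg:er} is $\varepsilon$-accurate for large $T$.

The drift values at the $s^d$ nodes of a cube determine all atoms of its block. A block evaluation thus takes $s^dT$ queries, and a simulation takes $(s^d+1)T$. By Proposition~\ref{prop:er}, the expected total is $\mathcal O(T(K^\eta+Q))=\mathcal O(T(T\log T)^\gamma)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

\emph{Notation and setup.} All limits are taken as $T\to\infty$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. For a small constant $c_0\in(0,1]$, put
\[
r=\bigl\lfloor c_0(\sqrt T/\log T)^{1/s}\bigr\rfloor,\qquad Q=r^d\le T^{d/2}.
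\]
Define $\ell$ by $\bar\Phi(\ell)=1/Q$, and set
\[
\lambda=\frac{\varphi(\ell)}{\bar\Phi(\ell)},\qquad\beta=1-\frac\eta2,\qquad b=\frac\lambda\beta,\qquad\delta=b\sqrt{\frac\alpha T}.
\]
We use the standard bounds $\bar\Phi(y)\le e^{-y^2/2}$ and $\varphi(y)/\bar\Phi(y)\le y+1/y$ for $y>0$. We have $\ell\to\infty$, and for large $T$ these bounds give $\ell\le\sqrt{d\log T}$ and $b\le4\sqrt{d\log T}$.

\subsection{The instances}

Let $\psi:\R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to one on $[1/4,3/4]$. For a vector $y$, put $\Psi(y)=\prod_i\psi(y_i)$. Enumerate $\{0,\dots,r-1\}^d$ as $\mathbf k_1,\dots,\mathbf k_Q$. Choose distinct points $\mathbf i_1,\dots,\mathbf i_T$ of $\{0,\dots,r-1\}^{2s+1}$, which is possible for large $T$. For a matrix $G\in\R^{T\times Q}$, define
\[
m_G(\xi,\theta)=\delta\sum_{t,j}G_{tj}\,\Psi(r\xi-\mathbf i_t)\,\Psi(r\theta-\mathbf k_j).
\]
The design $\xi_{t-1}$ is the center of the cube $(\mathbf i_t+[0,1]^{2s+1})/r$. The prior is uniform on $\bigcup_j(\mathbf k_j+[1/4,3/4]^d)/r$, where its density is $2^d$. The summands of $m_G$ have disjoint supports, so every query can be answered by reading at most one entry of $G$.

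We draw the entries of $G$ independently from $\mathcal N(0,1)$. With probability at least $1-2/T$, they are all bounded in absolute value by $\sqrt{(d+4)\log T}$. On this event, the derivatives of $m_G$ of orders $0,\dots,s$ are at most
\[
C_2\,\delta\, r^s\max_{t,j}|G_{tj}|\le C_3\,c_0^s ,
\]
where $C_2$ and $C_3$ depend only on $d$ and $s$. We fix $c_0$ so that the right-hand side is at most one, and call such a matrix \emph{admissible}. Its instance satisfies Assumption~\ref{ass:class} and has the properties listed in the proposition.

Identify a trajectory with its outcomes $x\in\R^T$, and write $G_j$ for the $j$th column of $G$. The target \eqref{eq:target} becomes
\[
\Gamma_G(\dd x)\propto\Bigl(\sum_{j=1}^Qe^{-|x-\delta G_j|^2/2}\Bigr)^\alpha\dd x .
\]
Let $\PP_\Gamma$ be the law of $(G,x)$ when $x\sim\Gamma_G$ given $G$. Let $\PP_0$ be its law when $x\sim\mathcal N(0,I/\alpha)$ is independent of $G$. Define
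\[
g_j=\frac{G_j\cdot x}{|x|},\qquad Y_j=e^{b(g_j-\ell)},\qquad S=\sum_{j=1}^QY_j,\qquad\nu=\#\{j:g_j>\ell\},
\]
with $g_j=0$ if $x=0$. Under $\PP_0$, the $g_j$ are i.i.d.\ standard normal and $\nu\sim\mathrm{Binomial}(Q,1/Q)$. Finally, let $\PP_1$ have density $S^\alpha/\E_0S^\alpha$ with respect to $\PP_0$.

\subsection{The target}

\begin{lemma}\label{lem:moments}
We have $Q\,\E_0\min(Y_1,1)\le2/\eta$ and $1-e^{-1}\le\E_0S^\alpha\le4/\eta^2$. The variables $S^\alpha$, indexed by $T$, are uniformly integrable under $\PP_0$.
\end{lemma}

\begin{proof}
Log-concavity of $\bar\Phi$ gives $\bar\Phi(\ell+y)\le\bar\Phi(\ell)e^{-\lambda y}$ for all real $y$. Hence $Q\,\PP_0(Y_1>y)\le y^{-\beta}$ for all $y>0$. Integrating gives $Q\,\E_0\min(Y_1,y)\le(2/\eta)y^{1-\beta}$, which includes the first claim.

If $S>y$, then $\sum_j\min(Y_j,y)\ge y$. Markov's inequality therefore yields $\PP_0(S>y)\le(2/\eta)y^{-\beta}$. Since $\beta-\alpha=\eta/2>0$, this proves uniform integrability, and
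\[
\E_0S^\alpha\le1+\frac2\eta\int_1^\infty y^{-\beta/\alpha}\,\dd y=1+\frac{4\alpha}{\eta^2}\le\frac4{\eta^2}.
\]
In the other direction, $\E_0S^\alpha\ge\PP_0(\nu\ge1)\ge1-e^{-1}$.
\end{proof}

\begin{lemma}\label{lem:tilt}
$\TV(\PP_\Gamma,\PP_1)\to0$.
\end{lemma}

\begin{proof}
Expanding the squares in $\Gamma_G$ shows that $\dd\PP_\Gamma/\dd\PP_0=\tilde S^\alpha/\E_0[\tilde S^\alpha\mid G]$, where
\[
\tilde S=\sum_j\exp\bigl\{\delta|x|g_j-b\ell-\delta^2(|G_j|^2-T)/2\bigr\}.
\]

We first compare $\tilde S$ with $S$. Let $\mathcal E$ be the event that $\alpha|x|^2$ and all the $|G_j|^2$ are within $T^{2/3}$ of $T$, and that $\max_j|g_j|\le\log T$. By Gaussian and chi-square tail bounds, $\PP_0(\mathcal E^c)$ decays faster than any power of $T$. On $\mathcal E$, corresponding exponents in $\tilde S$ and $S$ differ by at most $(b\log T+b^2)T^{-1/3}$, so $\tilde S/S\to1$ uniformly. Off $\mathcal E$, H\"older's inequality gives
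\[
\E_0[\tilde S^\alpha 1_{\mathcal E^c}]\le(\E_0\tilde S)^\alpha\,\PP_0(\mathcal E^c)^\eta\to0,
\]
because
\[
\E_0\tilde S\le Qe^{\delta^2T/2}\,\E_0e^{\delta^2|x|^2/2}=Qe^{\alpha b^2/2}(1-b^2/T)^{-T/2}
\]
grows at most polynomially. Lemma~\ref{lem:moments} gives $\E_0[S^\alpha1_{\mathcal E^c}]\to0$ as well. Thus
\begin{equation}\label{eq:L1}
\E_0|\tilde S^\alpha-S^\alpha|\to0 .
\end{equation}

Next, we show that the normalizing constant concentrates. Fix $A>0$ and regard $F=\min(S^\alpha,A)$ as a function of $g=(g_j)$. Let $x'$ be an independent copy of $x$, and define $g'$ from $(G,x')$. Given $(x,x')$, the pairs $(g_j,g_j')$ are independent, and each is standard bivariate normal with correlation $\rho=x\cdot x'/(|x||x'|)$. If $F_n$ is the component of degree $n$ in the Hermite expansion of $F$, the conditional covariance of $F(g)$ and $F(g')$ is $\sum_{n\ge1}\rho^n\|F_n\|_2^2\le|\rho|A^2$. Their conditional means do not depend on $(x,x')$, and $\E\rho^2=1/T$. Hence
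\[
\operatorname{Var}\bigl(\E_0[F\mid G]\bigr)=\operatorname{Cov}\bigl(F(g),F(g')\bigr)\le A^2/\sqrt T .
\]
Let $T\to\infty$ and then $A\to\infty$. Uniform integrability and \eqref{eq:L1} give $\E_0\bigl|\E_0[\tilde S^\alpha\mid G]-\E_0S^\alpha\bigr|\to0$. Finally,
\[
2\,\TV(\PP_\Gamma,\PP_1)\le\frac{\E_0\bigl|\E_0[\tilde S^\alpha\mid G]-\E_0S^\alpha\bigr|+\E_0|\tilde S^\alpha-S^\alpha|}{\E_0S^\alpha}\to0. \qedhere
\]
\end{proof}

Our test statistic is $H(\nu)$, where
\[
H(0)=1,\qquad H(1)=-2,\qquad H(2)=2,\qquad H(n)=0\quad(n\ge3).
\]

\begin{lemma}[Repulsion]\label{lem:rep}
$\limsup\E_1H(\nu)\le-\alpha\eta^5/(64e)$.
\end{lemma}

\begin{proof}
Take independent variables $U_1,U_2,V_1,\dots,V_Q$. The $U_i$ have the $\PP_0$-law of $Y_1$ given $Y_1>1$, and the $V_i$ have its law given $Y_1\le1$. By Lemma~\ref{lem:moments}, $\E V_1\le2/(\eta(Q-1))$. Thus $R=V_1+\dots+V_{Q-2}$ has mean at most $2/\eta$.

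Given $\nu=n\le2$, the sum $S$ is distributed as $U_1+\dots+U_n+V_1+\dots+V_{Q-n}$. By subadditivity and Jensen's inequality,
\[
0\le\E_0[S^\alpha\mid\nu=n]-\E(R+U_1+\dots+U_n)^\alpha\le(2\,\E V_1)^\alpha\to0 .
\]
These conditional expectations stay bounded, because $\E_0S^\alpha$ is bounded and $\PP_0(\nu=n)\to e^{-1}/n!$. The products $H(n)\PP_0(\nu=n)$ tend to $1/e$, $-2/e$ and $1/e$ for $n=0,1,2$. It follows that
\[
\E_0[H(\nu)S^\alpha]=\frac1e\,\E\bigl[R^\alpha-(R+U_1)^\alpha-(R+U_2)^\alpha+(R+U_1+U_2)^\alpha\bigr]+o(1).
\]
Since $U_1,U_2>1$, the expression in brackets equals
\[
-\alpha\eta\int_0^{U_1}\!\!\int_0^{U_2}(R+y+y')^{-1-\eta}\,\dd y'\,\dd y\le-\alpha\eta\,(R+2)^{-2}.
\]
Jensen's inequality gives $\E(R+2)^{-2}\ge(2/\eta+2)^{-2}\ge\eta^2/16$. The claim follows on dividing by $\E_0S^\alpha\le4/\eta^2$.
\end{proof}

\subsection{Algorithms with few queries}

Let $\mathcal T=\mathcal T_1\cap\mathcal T_2$, where
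\[
\mathcal T_1=\Bigl\{x\ne0,\ \max_tx_t^2\le\frac{5\log T}T|x|^2\Bigr\},\qquad
\mathcal T_2=\Bigl\{\sum_jg_j^2\le Q+Q^{2/3}\Bigr\}.
\]
Gaussian tail bounds and Chebyshev's inequality give $\PP_0(\mathcal T^c)\to0$. By Lemma~\ref{lem:moments},
\begin{equation}\label{eq:typical}
\PP_1(\mathcal T^c)\to0 .
\end{equation}

\begin{lemma}[No repulsion]\label{lem:alg}
Suppose that a randomized algorithm adaptively reads at most $q=o(TQ/\log^2T)$ entries of $G$ and outputs $x$. The joint law $\PP$ of $(G,x)$ satisfies
\[
\E H(\nu)\ge-2\,\PP(\mathcal T^c)-o(1).
\]
\end{lemma}

\begin{proof}
Put $h=\max\{5q\log T/(TQ),\,Q^{-1/3}\}$, so that $h\log T\to0$. Let $\mathcal F$ be generated by the algorithm's random numbers and the answers it receives. The output $x$ is $\mathcal F$-measurable, and so is the set $I_j$ of rows read in column $j$. By induction over the queries, the unread entries are i.i.d.\ standard normal given $\mathcal F$.

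On $\mathcal T_1$, the $g_j$ are therefore conditionally independent with laws $\mathcal N(a_j,1-v_j)$, where
\[
a_j=\sum_{t\in I_j}\frac{G_{tj}x_t}{|x|},\qquad v_j=\sum_{t\in I_j}\frac{x_t^2}{|x|^2},\qquad\sum_jv_j\le hQ .
\]

We first show that a typical output has small shifts $a_j$. Put $A=\sum_ja_j^2$. On $\mathcal T_1$, the sum $\sum_jg_j^2$ has conditional mean at least $Q-hQ+A$ and conditional variance at most $2Q+4A$. If $A>4hQ$, this mean exceeds $Q+Q^{2/3}$ by at least $A/2$. Chebyshev's inequality then gives
\[
\PP(\mathcal T_2\mid\mathcal F)\le\frac{4(2Q+4A)}{A^2}\le\tfrac12Q^{-1/3}+4Q^{-2/3}.
\]
Hence the $\mathcal F$-measurable event $\mathcal B=\mathcal T_1\cap\{A\le4hQ\}$ satisfies
\begin{equation}\label{eq:B}
\PP(\mathcal B^c)\le\PP(\mathcal T^c)+o(1).
\end{equation}

We now work on $\mathcal B$, where all error terms below are uniform. Put $h'=(h/\log T)^{1/2}$, so that $h/h'=h'\log T\to0$. Let $J=\{j:a_j^2+v_j\le h'\}$. Since $\sum_j(a_j^2+v_j)\le5hQ$, at most $5hQ/h'=o(Q)$ columns lie outside $J$. For $j\in J$,
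\[
\frac{\ell-a_j}{\sqrt{1-v_j}}=\ell+\mathcal O\bigl(\sqrt{h'}+\ell h'\bigr)=\ell+o(1/\ell).
\]
The derivative of $\log\bar\Phi$ is $\mathcal O(\ell)$ near $\ell$, so $\PP(g_j>\ell\mid\mathcal F)=(1+o(1))/Q$.

A sum of independent $\mathrm{Bernoulli}(p_j)$ variables is within total variation distance $\sum_jp_j^2$ of $\mathrm{Poisson}(\sum_jp_j)$ \citep{lecam1960}. The conditional law of the number of exceedances in $J$ is thus within $o(1)$ of $\mathrm{Poisson}(1)$. This number is conditionally independent of the number of exceedances outside $J$. For $\Pi\sim\mathrm{Poisson}(1)$ and an integer $k\ge0$, direct calculation gives
\[
\E H(\Pi+k)=\begin{cases}2/e,&k=2,\\0,&k\ne2.\end{cases}
\]
Therefore $\E[H(\nu)\mid\mathcal F]\ge-o(1)$ on $\mathcal B$. Off $\mathcal B$, we use $H\ge-2$ and \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
The claimed bound has the order of $TQ/\log^2T$. Suppose that it fails. Then, along a sequence $T\to\infty$, there are algorithms that are $\varepsilon$-accurate and make at most $\bar q=o(TQ/\log^2T)$ expected queries on every admissible $G$.

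Choose $q=o(TQ/\log^2T)$ with $\bar q/q\to0$. Run the algorithm on the Gaussian matrix $G$, and replace its output by zero unless it finishes within $q$ queries. Let $\PP$ be the resulting law of $(G,x)$. The matrix is admissible with probability $1-o(1)$. Markov's inequality and Lemma~\ref{lem:tilt} therefore give $\TV(\PP,\PP_1)\le\varepsilon+o(1)$.

By \eqref{eq:typical} and Lemma~\ref{lem:alg}, $\E H(\nu)\ge-2\varepsilon-o(1)$. Since $H$ takes values in $[-2,2]$, Lemma~\ref{lem:rep} gives $\E H(\nu)\le-\alpha\eta^5/(64e)+4\varepsilon+o(1)$. Together these imply $\varepsilon\ge\alpha\eta^5/(384e)>\varepsilon_0$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:search}}\label{app:search}

\emph{Notation and setup.} We call the coordinate $\tau$ of a design its tag. It has no effect on the outcome, but the policy sees it in the history. Put $\rho=(1-\varepsilon)/2$ and
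\[
T_0=\lfloor T/2\rfloor,\qquad k=\Bigl\lfloor\frac{T-1-T_0}d\Bigr\rfloor,\qquad
Z_0=\alpha^{d/2}\Bigl(\frac k{2\pi}\Bigr)^{\eta d/2},\qquad n=\lfloor\rho Z_0\rfloor .
\]
The \emph{null policy} draws a branch $i$ uniformly from $\{1,\dots,n\}$, plays $\xi_0=(0,i/n)$, and plays zero afterwards.

A \emph{marked policy} is specified by a branch $i^*$, a time $t^*\in\{1,\dots,T_0\}$ and an irrational key $\tau^*\in(0,1)$. It differs from the null policy in two ways. If the first tag is $i^*/n$, it plays $\xi_{t^*}=(0,\tau^*)$. At the times $t>T_0$, if the history contains the tag $\tau^*$, it follows a fixed schedule in which $\zeta$ equals each standard basis vector $k$ times and is otherwise zero.

\begin{proof}
We first locate the mass of the target under a marked policy. On each branch $i\ne i^*$, the likelihood does not depend on $\theta$, so the branch contributes $1/n$ to $Z$. Branch $i^*$ contributes $Z_*/n$, where
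\[
Z_*=\int\E_\theta\bigl[(L_\theta/\bar L)^\eta\bigr]\,\mu(\dd\theta)
\]
and $\E_\theta$ refers to that branch simulated with parameter $\theta$ and noise variance $1/\alpha$. This follows from the identity $\bar L^\alpha=\int L_\theta^\alpha(L_\theta/\bar L)^\eta\,\mu(\dd\theta)$.

Let $\bar x\in\R^d$ collect the averages of the $k$ outcomes obtained with each basis vector. Both priors have density at most one, so
\[
\frac{\bar L}{L_\theta}\le e^{k|\theta-\bar x|^2/2}\int_{\R^d}e^{-k|\theta'-\bar x|^2/2}\,\dd\theta'=\Bigl(\frac{2\pi}k\Bigr)^{d/2}e^{k|\theta-\bar x|^2/2}.
\]
Under $\E_\theta$, the variable $\alpha k|\theta-\bar x|^2$ is chi-square with $d$ degrees of freedom. Hence
\[
Z_*\ge\Bigl(\frac k{2\pi}\Bigr)^{\eta d/2}\Bigl(1+\frac\eta\alpha\Bigr)^{-d/2}=Z_0 .
\]
The target thus gives branch $i^*$ probability $Z_*/(Z_*+n-1)\ge1-\rho$.

Now consider an $\varepsilon$-accurate algorithm that makes at most $q$ expected queries for every policy. Draw $i^*$, $t^*$ and $\tau^*$ independently and uniformly. Couple the runs on the null and marked policies by using the same random numbers, including those of the oracle. The runs agree until the null run queries time $t^*$ on branch $i^*$, or queries a history containing $\tau^*$.

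The null run is independent of $(i^*,t^*,\tau^*)$. The first event therefore has probability at most $q/(nT_0)$, and the second has probability zero. The null run outputs branch $i^*$ with probability at most $1/n$. Accuracy on the marked policies then requires
\[
\rho=1-\rho-\varepsilon\le\frac1n+\frac q{nT_0}.
\]
Thus $q\ge(\rho n-1)T_0\ge c\,T^{1+\eta d/2}$ for large $T$.

For the last claim, note that $Z=1$ under the null policy and $Z\ge Z_*/n\ge1/\rho$ under a marked one. Given an approximation factor $A\ge1$, use the same construction with a fixed $\rho<A^{-2}$. No estimate is then within a factor $A$ of both values. The coupled runs must differ with probability at least $1/3$, so $q\ge nT_0/3$.
\end{proof}

\end{document}
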